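\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lw}{\underline{\lambda}_W}
\newcommand{\dX}{d_{\mathcal{X}}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{problem*}{Problem}

\begin{document}
\title{Reduced Value Iteration for Sensing Robots:\\ A Short Proof of the Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With linear Gaussian models, planning an informative path for a mobile sensor amounts to searching an exponentially large tree of Kalman filter covariances. Reduced value iteration prunes a node when nearby nodes are almost as informative. Atanasov, Le Ny, Daniilidis, and Pappas bounded the resulting loss, assuming positive definite process noise and Lipschitz continuous motion and observation models. Their proof differentiates the multi-step Riccati map and estimates the decay of the derivative. We prove the same theorem, under the same assumptions, by completing a square and running a short induction. The surviving nodes are compared with the optimal node through \textit{its own Kalman gain}, and the pruning error is \textit{charged to the process noise}. The resulting bound is at least as tight as the original and does not involve the peak estimation error.
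\end{abstract}

\section{Introduction}
\label{sec:intro}
A robot that tracks a target must decide where to go before it knows what it will see. If the target and the measurements are linear and Gaussian, this is less of an obstacle than it appears: the filter covariance depends on the path but not on the measured values, so the path can be optimized in advance \cite{Meier}, \cite{LeNy}. The remaining obstacle is the number of paths, which is exponential in the horizon.

\textit{Pruning} is a standard response. For sensor scheduling, Vitus et al.\ \cite{Vitus} discard a covariance that dominates a convex combination of others up to a tolerance $\epsilon$, and they bound the loss by a perturbation analysis of the Riccati map. Atanasov, Le Ny, Daniilidis, and Pappas \cite{ALDP} treat moving sensors, comparing nodes whose sensor states lie within a second tolerance $\delta$. Their main result \cite[Thm.~4]{ALDP} bounds the loss of this $(\epsilon,\delta)$-reduced value iteration (RVI). Related guarantees exist for minimax tracking \cite{Tokekar} and for discounted sensor selection on a mesh \cite{Hibbard}.

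The only proof of the $(\epsilon,\delta)$ bound known to us is the original one. It regards each pruning as an \textit{additive} perturbation and transports it to the final time. This requires concavity of the multi-step Riccati map, a formula for its derivative, an exponential decay estimate for that derivative, and an induction that carries one term for every past pruning \cite[Lemmas~2--7]{ALDP}.

Our contribution is a proof that needs none of these, under the same hypotheses: positive definite process noise covariance $W$ and two Lipschitz conditions. We compare covariances \textit{multiplicatively}. Suppose that the surviving covariances are, on average, at most $c$ times the optimal one, and that the surviving sensors collect at least $1/c$ of the optimal sensor's information. Then the factor $c$ persists through the measurement update. The prediction step adds $W$ where the comparison would allow $cW$, and the unused $(c-1)W$ pays for the next pruning. One constant $c$ therefore serves at every step, and there is nothing to transport.

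The ingredients have precedents. From \cite{ALDP} we keep the plan of following the optimal controls through the pruned tree, the estimate of how far the sensor drifts, and the final linearization of $\log\det$. Paying for pruning by inflating a stage cost is the idea of relaxed dynamic programming \cite{Lincoln}, which was applied to sensor scheduling in \cite{Alriksson}. The closest precedent for our treatment of $\epsilon$ is in switched linear quadratic regulation, where the same redundancy test costs a factor $1+\epsilon/\lambda_{\min}(Q)$ for state weight $Q$ \cite{ZAHV}, \cite{ZHA}. Bounding the Kalman update by a fixed-gain update is classical \cite{Anderson}, \cite{Sinopoli}. What we add is a single comparison that absorbs both tolerances. No result from these works is assumed in the proof.

Section~\ref{sec:prob} sets up the problem. Section~\ref{sec:rvi} describes the pruning and states the bounds, and Section~\ref{sec:app} gives some uses of them. The proofs are in the Appendix.

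\section{Problem Formulation}
\label{sec:prob}
\subsection{Planning in covariance space}
The sensor state lies in a metric space $(\mathcal{X},\dX)$ and obeys the \textit{sensor motion model} $x_{t+1}=f(x_t,u_t)$, with $u_t$ in a finite nonempty set $\mathcal{U}$. The \textit{target} $y_t\in\mathbb{R}^{n_y}$ and the \textit{measurement} $z_t\in\mathbb{R}^{n_z}$ satisfy
\[
y_{t+1}=Ay_t+w_t,\qquad z_t=H(x_t)y_t+v_t,
\]
with independent Gaussian noises of covariances $W\succ0$ and $V(x_t)\succ0$. We write $\lw>0$ for the least eigenvalue of $W$. (The bound of \cite{ALDP} also requires $W\succ0$, since it contains $1/\lw$ and $\log\det W$.) The \textit{sensor information matrix} is
\[
M(x):=H(x)^TV(x)^{-1}H(x).
\]
For $\Sigma\succeq0$, with $H=H(x)$ and $V=V(x)$, the Kalman update and the Riccati map are
\begin{align*}
\rho_x^e(\Sigma)&:=\Sigma-\Sigma H^T(H\Sigma H^T+V)^{-1}H\Sigma,\\
\rho_x(\Sigma)&:=A\rho_x^e(\Sigma)A^T+W.
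\end{align*}
The update is continuous in $\Sigma$. For $\Sigma\succ0$ it equals $(\Sigma^{-1}+M(x))^{-1}$, by the matrix inversion lemma. In particular, $\rho_x^e(\Sigma)\succeq0$ and $\rho_x(\Sigma)\succeq W$ for all $\Sigma\succeq0$.

\begin{problem*}
Given $x_0\in\mathcal{X}$, $\Sigma_0\succeq0$, and $T\geq1$, minimize $\log\det\Sigma_T$ over $u_0,\ldots,u_{T-1}\in\mathcal{U}$, where
\[
x_t=f(x_{t-1},u_{t-1}),\qquad \Sigma_t=\rho_{x_t}(\Sigma_{t-1}).
\]
\end{problem*}
This deterministic problem is the one to which the error bound of \cite{ALDP} refers.

\subsection{Notation}
The symbol $\preceq$ denotes the semidefinite order, $I$ is the $n_y\times n_y$ identity, and $[1,T]:=\{1,\ldots,T\}$. We fix optimal controls $u_t^*$, with states $x_t^*$, covariances $\Sigma_t^*$, and cost $V_T^*:=\log\det\Sigma_T^*$. Empty sums are $0$ and empty products are $1$.

\section{Reduced Value Iteration}
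\label{sec:rvi}
\subsection{Reduced search trees}
A \textit{node} is a pair $(x,\Sigma)$. Its \textit{child} under $u\in\mathcal{U}$ is $(x',\rho_{x'}(\Sigma))$, where $x'=f(x,u)$. Exhaustive search keeps all children, whereas RVI keeps only enough of them to account for the rest. Fix $\epsilon,\delta\geq0$.

\begin{definition}[Reduced tree]
\label{def:tree}
Sets $S_0=\{(x_0,\Sigma_0)\}$, $S_1,\ldots,S_T$ form an $(\epsilon,\delta)$-reduced tree if the following holds for each $t\in[1,T]$. The set $S_t$ consists of children of nodes in $S_{t-1}$, and every child $(x,\Sigma)$ of a node in $S_{t-1}$ has a \textbf{certificate}: nodes $(x^i,\Sigma^i)\in S_t$ and weights $\alpha_i\geq0$ with sum $1$ such that
\begin{equation}
\label{eq:cert}
\dX(x,x^i)\leq\delta\;\;\forall i,\qquad
\textstyle\sum_i\alpha_i\Sigma^i\preceq\Sigma+\epsilon I.
\end{equation}
The value of the tree is $V_T^{\epsilon,\delta}:=\min_{(x,\Sigma)\in S_T}\log\det\Sigma$.
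\end{definition}

The two conditions in (\ref{eq:cert}) are the $\delta$-crossing and the $\epsilon$-algebraic redundancy of \cite{ALDP}. The RVI algorithm \cite[Alg.~2]{ALDP} scans the children at each level in order of cost, and it discards a child only if the children already kept supply a certificate. Kept children stay in $S_t$, and each is its own certificate. Hence RVI builds a reduced tree and returns its value. The order of the scan will not matter.

\subsection{$(\epsilon,\delta)$-Suboptimality}
We use the two continuity assumptions of \cite{ALDP}.

\begin{assumption}[Motion]
\label{ass:f}
For some $L_f\geq0$, all $x,x'\in\mathcal{X}$, and all $u\in\mathcal{U}$,
\[
\dX(f(x,u),f(x',u))\leq L_f\,\dX(x,x').
\]
\end{assumption}

\begin{assumption}[Observation]
\label{ass:M}
For some $L_m\geq0$ and all $x,x'\in\mathcal{X}$,
\[
M(x)\preceq\bigl(1+L_m\dX(x,x')\bigr)M(x').
\]
\end{assumption}

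\begin{thm}
\label{thm:main}
Let $W\succ0$, let Assumptions \ref{ass:f} and \ref{ass:M} hold, and put
\[
\kappa_T:=1+L_m\delta\sum_{s=1}^{T-1}L_f^s,\qquad
c:=\max\Bigl\{\kappa_T,\;1+\frac{\epsilon}{\lw}\Bigr\}.
\]
Every $(\epsilon,\delta)$-reduced tree satisfies
\begin{equation}
\label{eq:main}
0\leq V_T^{\epsilon,\delta}-V_T^*\leq(\kappa_T-1)\bigl[V_T^*-\log\det W\bigr]+\frac{\epsilon n_y}{\lw},
\end{equation}
and also
\begin{equation}
\label{eq:log}
V_T^{\epsilon,\delta}-V_T^*\leq n_y\log c.
\end{equation}
\end{thm}

The main theorem of \cite{ALDP} follows from (\ref{eq:main}) by enlarging the two constants.

\begin{cor}[{\cite[Thm.~4]{ALDP}}]
\label{cor:orig}
Under the hypotheses of Theorem \ref{thm:main}, suppose that $\Sigma_t^*\preceq\beta_*I$ for $t\in[1,T]$. Then
\[
0\leq V_T^{\epsilon,\delta}-V_T^*\leq(\zeta_T-1)\bigl[V_T^*-\log\det W\bigr]+\epsilon\Delta_T,
\]
where $\eta_*:=\beta_*/(\beta_*+\lw)$ and
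\begin{align*}
\zeta_t&:=\prod_{\tau=1}^{t-1}\Bigl(1+\sum_{s=1}^{\tau}L_f^sL_m\delta\Bigr),\\
\Delta_T&:=\frac{n_y}{\lw}\Bigl(1+\frac{\beta_*}{\lw}\sum_{\tau=1}^{T-1}\frac{\zeta_T}{\zeta_\tau}\eta_*^{T-\tau}\Bigr).
\end{align*}
\end{cor}

\textit{Remark:} Theorem \ref{thm:main} retains only the last factor of $\zeta_T$ and only the first term of $\Delta_T$. The peak error $\beta_*$ does not enter.

\subsection{$\epsilon$-Suboptimality}
If only nodes with equal sensor states are compared, no continuity is needed.

\begin{cor}
\label{cor:eps}
Let $W\succ0$ and $\delta=0$. Without Assumptions \ref{ass:f} and \ref{ass:M}, and for every horizon $T$,
\[
0\leq V_T^{\epsilon,0}-V_T^*\leq n_y\log(1+\epsilon/\lw).
\]
\end{cor}

This implies \cite[Thm.~3]{ALDP}, whose upper bound is at least $\epsilon n_y/\lw$.

\section{Applications}
\label{sec:app}
The hypotheses of Theorem \ref{thm:main} are in force in this section.

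\subsection{Choosing the tolerances}
The right side of (\ref{eq:log}) contains no property of the unknown optimal path, so it can be evaluated before the search. For $\theta>0$, the loss is at most $n_y\log(1+\theta)$ whenever
\[
\epsilon\leq\theta\lw\quad\text{and}\quad L_m\delta\textstyle\sum_{s=1}^{T-1}L_f^s\leq\theta.
\]
For fixed tolerances, the bound (\ref{eq:log}) stays bounded in $T$ if $L_f<1$, and it is $O(\log T)$ if $L_f=1$. By comparison, $\zeta_T$ grows faster than exponentially when $L_f=1$ and $L_m\delta>0$.

\subsection{Other costs and time-varying models}
Steps 1 and 2 of the proof do not involve the cost. For any control sequence, with final covariance $\Sigma_T$, they produce a convex combination of the covariances in $S_T$ that is $\preceq c\Sigma_T$. Hence, for any monotone concave cost $J$, some node of $S_T$ has cost at most $J(c\Sigma_T)$. For the trace, this gives a factor $c$ from the optimum.

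The proof also applies unchanged when $f,A,W,H,V$ depend on time, provided that both assumptions hold at every step with the same constants and that $W_t\succeq\lw I$ for all $t$. The matrix $W$ in (\ref{eq:main}) is then the one added at the last step.

\section{Conclusion}
With positive definite process noise and Lipschitz models, the error bound for RVI follows from one invariant: a convex combination of surviving covariances stays below a fixed multiple of the optimal covariance. The invariant also removes the peak estimation error from the bound. We have not addressed the size of the reduced tree, or whether the particular scan order of RVI permits still smaller constants.

\appendices
\section*{Appendix A: Proof of Theorem \ref{thm:main}}
The lemma below is the Joseph form of the Kalman update, written for a sensor whose noise is inflated by a factor $c$.

\begin{lemma}
\label{lem:gain}
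Let $c>0$ and $M(x)\preceq cM(x')$, and write $H=H(x)$, $V=V(x)$. For all $P\succeq0$ and $K\in\mathbb{R}^{n_y\times n_z}$,
\begin{equation}
\label{eq:gain}
\rho^e_{x'}(P)\preceq(I-KH)P(I-KH)^T+cKVK^T.
\end{equation}
Equality holds if $x'=x$, $c=1$, and $K$ is the Kalman gain $PH^T(HPH^T+V)^{-1}$.
\end{lemma}

\begin{IEEEproof}
Put $R:=HPH^T+cV$ and $G:=PH^TR^{-1}$. Completing the square, the right side of (\ref{eq:gain}) equals
\[
P-PH^TR^{-1}HP+(K-G)R(K-G)^T,
\]
which gives the equality case. The last term is positive semidefinite. If $P\succ0$, then by the matrix inversion lemma the first two terms add up to
\[
(P^{-1}+M(x)/c)^{-1}\succeq(P^{-1}+M(x'))^{-1}=\rho^e_{x'}(P).
\]
For singular $P$, (\ref{eq:gain}) follows by continuity.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Every node in $S_T$ is produced by some control sequence, so $V_T^{\epsilon,\delta}\geq V_T^*$.

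For the upper bounds, define random nodes $(X_t,P_t)\in S_t$, starting from $(X_0,P_0)=(x_0,\Sigma_0)$. Let $(\tilde X_t,\tilde P_t)$ be the child of $(X_{t-1},P_{t-1})$ under the optimal control $u_{t-1}^*$. Take a certificate of this child, and let $(X_t,P_t)$ be its $i$th node with probability $\alpha_i$. All expectations are finite convex combinations. Put $e:=\epsilon/\lw$, so that $\epsilon I\preceq eW$. By (\ref{eq:cert}),
\begin{equation}
\label{eq:jump}
\dX(X_t,\tilde X_t)\leq\delta,\qquad \E P_t\preceq\E\tilde P_t+eW.
\end{equation}

\textbf{\textit{Step 1: Sensor states.}} Let $d_t:=\dX(\tilde X_t,x_t^*)$. Then $d_1=0$, and $d_{t+1}\leq L_f(d_t+\delta)$ by Assumption \ref{ass:f} and (\ref{eq:jump}). Thus $d_t\leq\delta\sum_{s=1}^{t-1}L_f^s$, so $1+L_md_t\leq\kappa_T\leq c$. By Assumption \ref{ass:M}, every outcome satisfies
\begin{equation}
\label{eq:info}
M(x_t^*)\preceq cM(\tilde X_t),\qquad t\in[1,T].
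\end{equation}

\textbf{\textit{Step 2: Covariances.}} We show by induction that
\[
\E P_t\preceq c\Sigma_t^*,\qquad t=0,\ldots,T.
\]
This holds at $t=0$ because $c\geq1$. Assume it at $t-1$. Let $K$ be the Kalman gain for the sensor state $x_t^*$ and the covariance $\Sigma_{t-1}^*$, and put $C:=I-KH(x_t^*)$ and $V:=V(x_t^*)$. These matrices are not random. By (\ref{eq:info}) and Lemma \ref{lem:gain}, then the induction hypothesis, and then the equality case of the lemma,
\begin{align*}
\E\,\rho^e_{\tilde X_t}(P_{t-1})
&\preceq C\,(\E P_{t-1})\,C^T+cKVK^T\\
&\preceq c\bigl(C\Sigma_{t-1}^*C^T+KVK^T\bigr)
=c\,\rho^e_{x_t^*}(\Sigma_{t-1}^*).
\end{align*}
Multiplying by $A$ on the left and $A^T$ on the right gives $\E\tilde P_t-W\preceq c(\Sigma_t^*-W)$. With (\ref{eq:jump}) and $1+e\leq c$,
\begin{equation}
\label{eq:inv}
\E P_t\preceq c(\Sigma_t^*-W)+(1+e)W\preceq c\Sigma_t^*,
\end{equation}
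which completes the induction.

\textbf{\textit{Step 3: Cost.}} Write $\Sigma:=\Sigma_T^*\succeq W$. Since $\log\det$ is concave and monotone,
\[
V_T^{\epsilon,\delta}\leq\E\log\det P_T\leq\log\det\E P_T\leq\log\det(c\Sigma),
\]
which is (\ref{eq:log}). Next, $c\leq\kappa_T+e$, so the first inequality in (\ref{eq:inv}) yields
\[
\E P_T-\Sigma\preceq(\kappa_T-1)(\Sigma-W)+e\Sigma.
\]
The concave function $\log\det$ lies below its tangent at $\Sigma$:
\[
\log\det Y-V_T^*\leq\tr\bigl(\Sigma^{-1}(Y-\Sigma)\bigr),\qquad Y\succ0.
\]
Taking $Y=\E P_T$ gives
\[
V_T^{\epsilon,\delta}-V_T^*\leq(\kappa_T-1)\tr\bigl(\Sigma^{-1}(\Sigma-W)\bigr)+en_y.
\]
Taking $Y=W$ shows that the trace on the right is at most $V_T^*-\log\det W$. This proves (\ref{eq:main}).
\end{IEEEproof}

\section*{Appendix B: Proofs of the Corollaries}
\begin{IEEEproof}[Proof of Corollary \ref{cor:orig}]
For $T=1$ we have $\kappa_T=\zeta_T=1$. For $T\geq2$, the last factor of $\zeta_T$ is $\kappa_T$ and the other factors are at least $1$. So $\kappa_T\leq\zeta_T$. Also $n_y/\lw\leq\Delta_T$, and $V_T^*\geq\log\det W$ because $\Sigma_T^*\succeq W$. Now apply (\ref{eq:main}).
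\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:eps}]
The two assumptions were used only to obtain (\ref{eq:info}). If $\delta=0$, then $X_t=\tilde X_t=x_t^*$ for all $t\in[1,T]$, so (\ref{eq:info}) holds with $c=1+\epsilon/\lw$. The proof of (\ref{eq:log}) then applies as written.
\end{IEEEproof}

\end{document}
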